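# The Cost of Keeping a Private Threshold Up to Date on a Random Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perrier, Asghar and Kaafar release running sums of a random stream by clipping it at a private quantile, which they estimate once and then freeze. We determine how accurately this quantile can be kept up to date. Suppose $n$ observations are drawn independently from a known continuous distribution, and the empirical upper $p$-quantile ($p\le 1/2$) is released at $K$ equally spaced times. Let $\epsilon\le1$, and let $\epsilon^2pn$ exceed a constant. Under $\epsilon^2/2$-concentrated differential privacy, the optimal rank error of a release, at constant confidence, is
$$\Theta\!\left(\frac{\log(2+\min\{K,\epsilon^2pn\})+\log^2(2+\min\{K,\epsilon^4pn\})}{\epsilon}\right).$$
The lower bound also holds for $(\epsilon,\delta)$-privacy with $\delta\le c\epsilon^2$, and for mechanisms that see the whole stream in advance. Thus the running median of independent uniform samples costs $\log^2n$ ranks, while a running count costs $\log n$. The extra logarithm disappears at $\epsilon\approx(pn)^{-1/4}$, the scale of the Bahadur–Kiefer remainder. Error $O(\log^2n/\epsilon)$ is attainable without knowing the distribution, if its density is polynomially bounded. As an application, for fixed parameters and a density bounded above and below, the sum clipped at the current quantile has optimal error $\Theta(\log^2n)$, whereas the sum that drops the outliers can be released with error $O(\log n)$.

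## I. Introduction

A transport operator that publishes average journey times may also want to publish the time exceeded by the slowest one percent of journeys. An electricity supplier may want the corresponding level of consumption. Such thresholds are statistics in their own right, and they also decide which readings count as outliers. Since they are computed from individual events, their release should satisfy differential privacy [2].

Perrier, Asghar and Kaafar [1] showed the value of a private threshold for continual release. In their model, privacy holds for every stream and accuracy is measured on a random stream. They wait for $m$ observations, estimate a high quantile, clip later observations at a threshold derived from it, and run the binary tree algorithm [3], [4]. The threshold is never revised. They suggest extending the approach to other statistics and looking for other ways to display the quantile. We ask how far such an extension can go for the quantile itself, and for the sum clipped at it.

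There is good reason to expect that a moving threshold costs no more than a counter. On independent data, Bahadur's representation [6] expresses the empirical quantile, up to a lower order term, through the number of observations above one fixed level. One private counter tracks that number.

In this paper we show that this expectation is false, and we find the correct error up to constant factors under concentrated privacy. A random stream drives its own quantile back through the same narrow range of values many times. Accurate releases at those times answer a two-dimensional family of counting queries, in time and in value. For a release at every step and fixed $p$ and $\epsilon$, this forces rank error $\Omega(\log^2n)$ for *every* continuous distribution. The corresponding error for counting is $O(\log n)$ under concentrated privacy and $O(\log^{3/2}n)$ under pure privacy. Light tails, knowledge of the distribution and an unlimited time lag do not remove the loss. It disappears only when releases are few, or when the privacy noise is nearly as large as the remainder in Bahadur's representation.

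Our bounds concern the threshold and the sum clipped at it. They do not contradict the guarantees of [1] for the plain sum, where a crude threshold suffices. We have not optimized constants.

## II. Background

### A. Problem Statement

A stream is a sequence $\sigma\in[0,B]^n$, where $n=Km$. A mechanism releases a threshold at each time $t_j=jm$, $j\in[K]$. It is *online* if each release uses only the observations seen so far. The case $K=1$ is the single release after time lag $m$ in [1], and $m=1$ is a release at every step. Throughout, $0<p\le1/2$, $0<\epsilon\le1$ and $N=pn$.

**Definition 1 (Utility).** The *rank error* of a threshold $\tau$ at time $t$ is $\big|\#\{i\le t:\sigma(i)>\tau\}-pt\big|$. Let $\alpha\ge1$. A mechanism is *$(\alpha,\beta)$-useful* for a continuous distribution function $F$ if, when the observations are independent with law $F$, each release has rank error at most $\alpha$ with probability at least $1-\beta$.

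We fix $\beta\in(0,1)$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\beta$, and may change from line to line. We write $\log$ for $\log_2$.

### B. Privacy Definitions

Two streams are *adjacent* if they differ in one position. Let $P,Q$ be the laws of the whole output on two adjacent streams.

**Definition 2 (Privacy [2], [5]).** A mechanism is *$(\epsilon,\delta)$-differentially private* if $P(E)\le e^\epsilon Q(E)+\delta$ for all such $P,Q$ and all events $E$. It is *$\rho$-zCDP* (zero-concentrated differentially private) if the Rényi divergences satisfy $D_a(P\|Q)\le a\rho$ for all such $P,Q$ and all $a>1$.

We use the following facts from [5].

- The parameter $\rho$ adds under composition.
- Gaussian noise of variance $\Delta^2/(2\rho)$ gives $\rho$-zCDP for a query of Euclidean sensitivity $\Delta$.
- $(\epsilon,0)$-privacy implies $\epsilon^2/2$-zCDP.
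- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy.

### C. Statistical Facts

Write $\sigma(i)=F^{-1}(1-U_i)$ with $U_i$ uniform on $[0,1]$. Then $\sigma(i)>\tau$ exactly when $U_i<1-F(\tau)$. This change of variables preserves privacy and rank error in both directions. When $F$ is known we may therefore work with the stream $U$ and with outputs $Y_j\in[0,1]$. The rank error of $y$ becomes $|R_t(y)-pt|$, where
$$R_t(y)=\#\{i\le t:U_i<y\}.$$
Let $q_t$ be the $\lceil pt\rceil$-th smallest of $U_1,\dots,U_t$.

**Fact 1.** The mass function of $\mathrm{Bin}(k,u)$ is unimodal, with maximum $O(1/\sqrt{ku(1-u)})$.

**Fact 2.** Take $k$ independent uniform points, an interval $I\subseteq[0,1]$ and $x\ge1$. With probability at least $1-4e^{-x}$, every subinterval $I'\subseteq I$ contains $k|I'|\pm O(\sqrt{k|I|x}+x)$ of the points.

This follows from Bernstein's inequality for the number of points in $I$, and the Dvoretzky–Kiefer–Wolfowitz inequality [23] conditional on that number.

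**Fact 3.** For each $\theta>0$ there is $C_\theta$ such that, for each $t$, with probability at least $1-\theta$,
$$t|y-q_t|/C_\theta-2\le|R_t(y)-pt|\le C_\theta\,t|y-q_t|+2\qquad\text{for all }y\in[0,1].$$

*Proof.* The $t+1$ spacings of the sample are distributed as independent exponential variables divided by their sum. By the strong law, the running averages of an infinite sequence of exponentials have a positive infimum and a finite supremum almost surely. Apply this to the spacings to the right of $q_t$, to those to its left, and to all spacings. With probability at least $1-\theta$, for every $i$, the first $i$ spacings on either side of $q_t$ have total length between $i/(C_\theta t)$ and $C_\theta i/t$. The claim follows. ∎

### D. The Binary Tree Algorithm

Assign each observation to one of $\Gamma_1$ consecutive rows by its position, and to at most one of $\Gamma_2$ consecutive columns by its value. Let $\Pi=\log(2\Gamma_1)\log(2\Gamma_2)$. The tree algorithm [3], [4] adds noise to the count of each dyadic rectangle. An observation lies in $O(\Pi)$ dyadic rectangles, and any rectangle is a disjoint union of $O(\Pi)$ of them. Gaussian noise of variance $O(\Pi/\epsilon^2)$ therefore gives the following.

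**Fact 4.** There is an $\epsilon^2/6$-zCDP mechanism that estimates the count of each rectangle as soon as its rows are complete. The errors are centered Gaussians, jointly independent of the data, with standard deviation $O(\Pi/\epsilon)$.

### E. Goal

Put
$$K_1=\min\{K,\epsilon^2N\},\qquad K_2=\min\{K,\epsilon^4N\},\qquad\Lambda=\log(2+K_1)+\log^2(2+K_2).$$

**Theorem 1.** There are constants $c,C>0$ such that the following hold for every continuous $F$.

(a) Let $\epsilon^2N\ge C$. Suppose an $(\alpha,\beta)$-useful mechanism is $\epsilon^2/2$-zCDP, or is $(\epsilon,\delta)$-differentially private with $\delta\le c\epsilon^2$. Then $\alpha\ge c\Lambda/\epsilon$. The mechanism may know $F$ and need not be online.

(b) Given $F$, there is an online $\epsilon^2/2$-zCDP mechanism that is $(C\Lambda/\epsilon,\beta)$-useful.

**Theorem 2.** Fix an integer $k\ge1$ and let $n\ge2$. There is a single online $\epsilon^2/2$-zCDP mechanism that is $(O(\log^2n/\epsilon),\beta)$-useful for every $F$ on $[0,B]$ with density at most $n^k/B$. The constant depends only on $k$ and $\beta$.

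By Theorem 1(a), Theorem 2 is optimal whenever $K_2\ge n^{\Omega(1)}$. Under $(\epsilon,\delta)$-privacy with $0<\delta\le1/2$, both upper bounds hold with an extra factor $O(\sqrt{\log(1/\delta)})$. When $\epsilon^2N=O(1)$, one can ignore the data and release the population quantile, with error $O(1+\sqrt N)$.

For a release at every step and $\epsilon=N^{-\theta}$ with $\theta$ fixed, Theorem 1 gives a transition.

| Range | Optimal rank error under zCDP |
|---|---|
| $0\le\theta<1/4$ | $\Theta(\log^2N/\epsilon)$ |
| $1/4\le\theta<1/2$ | $\Theta(\log N/\epsilon)$ |

## III. Motivation and Overview

This section is informal. Bahadur's representation states that
$$q_t\approx p+\frac{pt-R_t(p)}t, \tag{1}$$
with a remainder of about $(pt)^{1/4}$ ranks [6], [7]. The first term of $\Lambda$ is the cost of tracking $R_t(p)$.

The second term is the cost of the remainder. About $\sqrt N$ observations fall in the range over which $q_t$ wanders. In a region expected to hold $v$ observations, the count can be predicted to within $\sqrt v$ without looking at the data. So only regions with at least $1/\epsilon^2$ observations need to be measured. There is room for $\sqrt{\epsilon^4N}$ such regions, and they extend in both time and value.

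The difficulty in the lower bound is that we choose neither the data nor the queries. The queries are the positions of the quantile, which depend on the very observations being protected. We separate the two by fixing a narrow band of values. The number of observations *below* the band is a random walk, which determines when and approximately where the quantile visits the band. The exact values *inside* the band remain independent and uniform, and these are the secrets we attack.

## IV. Lower Bound for a Moving Threshold

### A. Informal Roadmap

We first prove an inequality for any fixed pattern of visits to a band (Section IV-B). A wide band gives the first term of $\Lambda$ (Section IV-C). A narrow band gives the second, once we show that the random visits are well spread (Section IV-D).

Throughout this section the mechanism is $(\alpha,\beta)$-useful and private as in Theorem 1(a). We put $\gamma=1-\beta$. We assume $\delta\le\epsilon^2$, and set $\delta=0$ in the zCDP case.

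### B. Tracing Observations on a Grid

**Proposition 1.** Suppose that $D_2(P\|Q)\le\epsilon^2$, or that $P,Q$ satisfy the $(\epsilon,\delta)$ inequality in both directions. If $T$ is bounded and $\mathbb E_QT=0$, then
$$|\mathbb E_PT|\le3\epsilon\sqrt{\mathbb E_QT^2}+\sqrt{\delta\,\mathbb E_PT^2}.$$

*Proof.* In the first case $\chi^2(P\|Q)\le e^{\epsilon^2}-1\le2\epsilon^2$, and Cauchy–Schwarz applies. In the second case, densities $f_P,f_Q$ satisfy
$$|f_P-f_Q|\le(e^\epsilon-1)f_Q+(f_P-e^\epsilon f_Q)_++(f_Q-e^\epsilon f_P)_+.$$
The last two terms each have integral at most $\delta$, and are at most $f_P$ and $f_Q$ respectively. Integrate against $|T|$, apply Cauchy–Schwarz to each term, and use $e^\epsilon-1+\sqrt\delta\le3\epsilon$. ∎

Consider the following experiment. Fix integers $g\ge2$ and $A\ge1$, put $w=3g$, and fix an integer $r\ge Aw^2/\epsilon^2$.

- A *band* in $[0,1]$ is cut, from left to right, into half-open cells $I_1,\dots,I_w$ of equal length.
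- There are disjoint sets $S_1,\dots,S_A$ of $r$ *secret* positions each. Their values are independent and uniform on the band. All other values are fixed.
- A fixed set of releases $j$ carries labels $(a_j,b_j)\in[A]\times\{g+1,\dots,2g\}$. All of $S_a$ has arrived by time $t_j$ if $a\le a_j$, and none of it has arrived otherwise.

A labelled release is *good* if its rank error is at most $\alpha$ and $Y_j\in I_{b_j-1}\cup I_{b_j}\cup I_{b_j+1}$. Let $v(a,b)$ be the number of releases with label $(a,b)$. Put
$$\nu=\|v\|_2,\qquad\ell=\sum_{d=2}^g\frac1d,\qquad h(a)=\sum_{d=0}^{a-1}\frac1{d+1/2}.$$
Note that $\ln(2a+1)\le h(a)\le2+\ln(2a)$.

**Proposition 2.** In this experiment,
$$\ell\;\mathbb E\sum_{j\text{ good}}h(a_j)\le C\nu\sqrt{Ag}\,\Big(\epsilon\big(\alpha+h(A)\big)+\sqrt\delta\,h(A)\,\ell\Big). \tag{2}$$

*Proof.* Define two kernels on $\mathbb Z$. Let $H(d)=1/(d+1/2)$. Let $\kappa(d)=1/d$ for $2\le|d|\le g$, and $\kappa(d)=0$ otherwise. Convolution with $H$ has norm $\pi$ on $\ell^2(\mathbb Z)$, since its Fourier series has modulus $\pi$. Convolution with $\kappa$ has norm at most $6$, by the classical bound $|\sum_{d=1}^g\sin(dx)/d|\le2$. For every labelled $j$,
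$$\sum_{b=1}^w\kappa(b_j-b)=0. \tag{3}$$

*The score.* Let $\psi$ clip a real number to $[-\alpha-1,\alpha+1]$. Let $\chi_j$ indicate that $Y_j\in I_{b_j-1}\cup I_{b_j}\cup I_{b_j+1}$. Put
$$Z_j=R_{t_j}(Y_j)-pt_j,\qquad D_j=\chi_j\big(\psi(Z_j)-\psi(Z_j-1)\big).$$
Then $0\le D_j\le1$, and $D_j=1$ when $j$ is good. For $i\in S_a$ and $b\in[w]$ define
$$Z_j^{-i}=Z_j-\mathbf 1[a\le a_j,\ U_i<Y_j],\qquad T_i(b)=\sum_j\chi_j\,\psi(Z_j^{-i})\,H(a_j-a)\,\kappa(b_j-b).$$
The count in $Z_j^{-i}$ omits observation $i$. Hence the function $T_i$ is determined by the output $Y$ and the other observations $U_{-i}$.

Let $b(i)$ be the cell of $U_i$, and let $U_i'$ be an independent copy of $U_i$. Compare the laws of $(U_{-i},U_i,Y)$ and $(U_{-i},U_i',Y)$. By exchangeability, the second is the law obtained from the first by running the mechanism with $U_i$ resampled. So the two laws satisfy the hypothesis of Proposition 1. By (3), $T_i$ has mean zero at the cell of $U_i'$. Apply Proposition 1 to each of the $Ar$ secrets, and then Cauchy–Schwarz:
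$$\Big|\mathbb E\sum_iT_i(b(i))\Big|\le\sqrt{Ar}\left(3\epsilon\sqrt{\frac1w\mathbb E\sum_i\|T_i\|_2^2}+\sqrt{\delta\,\mathbb E\sum_iT_i(b(i))^2}\right). \tag{4}$$

*The score at an independent cell.* On $[A]\times[w]$ define
$$G(a,b)=\sum_j\chi_j\,\psi(Z_j)\,H(a_j-a)\,\kappa(b_j-b).$$
This is obtained by applying both convolutions to an array whose entries are at most $2\alpha v$ in absolute value. Thus $\|G\|_2\le12\pi\alpha\nu$. For $i\in S_a$,
$$G(a,b)-T_i(b)=\sum_{j:\,a_j\ge a}D_j\,\mathbf 1[U_i<Y_j]\,H(a_j-a)\,\kappa(b_j-b). \tag{5}$$
As a vector in $b$, the right side has norm at most
$$e(a)=6\sum_{a'=a}^AH(a'-a)\,\|v(a',\cdot)\|_2 .$$
Young's inequality gives $\|e\|_2\le6h(A)\nu$. Therefore
$$\sum_i\|T_i\|_2^2\le Cr\nu^2\big(\alpha+h(A)\big)^2. \tag{6}$$

*The score at the true cell.* Suppose $\chi_j=1$ and $\kappa(b_j-b(i))\ne0$. Then $|b_j-b(i)|\ge2$, so $U_i<Y_j$ holds exactly when $b(i)<b_j$. By (5), $T_i(b(i))=(G-V)(a,b(i))$, where
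$$V(a,b)=\sum_{j:\,a_j\ge a,\ b_j>b}D_j\,H(a_j-a)\,\kappa(b_j-b).$$
We have
$$\sum_{a,b}G(a,b)=0,\qquad\sum_{a,b}V(a,b)=\ell\sum_jD_jh(a_j)\ge\ell\sum_{j\text{ good}}h(a_j).$$
By Young's inequality $\|V\|_2\le h(A)\ell\nu$. So $\|G-V\|_2\le\Delta$ always, where $\Delta=C\nu(\alpha+h(A)\ell)$ is deterministic.

Let $r(a,b)$ count the secrets of $S_a$ in cell $b$, and let $\zeta$ be the Euclidean norm of the array $r(a,b)-r/w$. Then $\mathbb E\zeta\le\sqrt{Ar}\le\epsilon r/w$. Since $\sum_iT_i(b(i))=\sum_{a,b}r(a,b)(G-V)(a,b)$, Cauchy–Schwarz gives
$$\frac rw\,\mathbb E\sum_{a,b}V(a,b)\le\Big|\mathbb E\sum_iT_i(b(i))\Big|+\frac{\epsilon r}w\Delta.$$
Likewise,
$$\mathbb E\sum_iT_i(b(i))^2\le\Big(\frac rw+\mathbb E\zeta\Big)\Delta^2\le\frac{2r}w\Delta^2.$$
Combine these two bounds with (4) and (6), and divide by $r/w$:
$$\mathbb E\sum_{a,b}V(a,b)\le C\sqrt{Aw}\Big(\epsilon\nu\big(\alpha+h(A)\big)+\sqrt\delta\,\Delta\Big)+\epsilon\Delta.$$
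Since $\ell\le\sqrt w$ and $\sqrt\delta\le\epsilon$, this implies (2). ∎

In both applications we keep only $K'\le K$ of the releases. They occur at times $jm'$, $j\in[K']$, where $m'=m\lfloor K/K'\rfloor$. For the rest of this section $t_j=jm'$, and *block $j$* is the set of positions $(t_{j-1},t_j]$. We put $M=pm'\ge N/(2K')$.

### C. Error due to Counting

**Proposition 3.** There is a constant $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $\epsilon^2N$ exceeds a large constant, then $\epsilon\alpha\ge c\log(2+K_1)$.

*Proof.* Take $K'=A=\lceil K_1^{1/3}\rceil$, $g=2$ and $r=\lceil36A/\epsilon^2\rceil$. The band is $[0,2p)$, and release $j$ has label $(j,3)$. We have $M/r\ge c(\epsilon^2N)^{1/3}$, which is as large as we wish. We may assume $\alpha\le A/\epsilon$, since otherwise we are done. In particular $\alpha\le M/6$.

Let $\mathcal E$ be the event that every block has at least $r$ values in the band. By Chebyshev's inequality it fails with probability at most $2A/M$. A release at time $t$ with rank error at most $\alpha$ lies in $I_2\cup I_3\cup I_4=[p/3,4p/3)$, unless $R_t(p/3)\ge pt-\alpha$ or $R_t(4p/3)\le pt+\alpha$. These two events have probability $O(1/M)$. Hence, for each $j$, the probability that $\mathcal E$ holds and $j$ is good is at least $\gamma/2$.

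On $\mathcal E$, let $S_a$ be the first $r$ positions of block $a$ with values in the band. Condition on which values lie in the band, and on all non-secret values. We obtain the experiment of Section IV-B with $\nu=\sqrt A$ and $\ell=1/2$. By concavity, $\sum_{a\le A}h(a)\ge Ah(A)/2$. Averaging (2) gives
$$h(A)\le C\big(\epsilon\alpha+(\epsilon+\sqrt\delta)h(A)\big).$$
For small $\epsilon_0$ it follows that $\epsilon\alpha\ge ch(A)\ge c\log(2+K_1)$. ∎

### D. Error due to the Wandering of the Quantile

**Proposition 4.** If $K_2$ exceeds a large constant and $\delta$ is below a small constant, then $\epsilon\alpha\ge c\log^2K_2$.

*Proof.* Let $g=\lfloor K_2^{1/27}\rfloor$, which is as large as we wish. Set
$$K'=g^4,\qquad n'=K'm',\qquad\mu=\sqrt M/g,\qquad\eta=\mu/n'.$$
Cells will have length $\eta$, so $\mu$ is the expected number of observations in a cell at time $n'$. Since $\epsilon^4N\ge2g^{26}$, we have
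$$\epsilon^2\mu\ge g^{10},\qquad\sqrt{pn'}=g^3\mu. \tag{7}$$
We may assume $\alpha\le g/\epsilon$, and hence $\alpha\le\mu/8$. We use only releases $j>K'/2$. For these, $\mu/2\le t_j\eta\le\mu$.

For a base point $u$, take the band with cells $I_b=[u+(b-1)\eta,u+b\eta)$, $b\in[3g]$. Define
$$X_j=R_{t_j}(u),\qquad\xi_j=u+\frac{pt_j-X_j}{t_j}.$$
Call $j$ a *visit* if $\xi_j\in I_b$ for some $g<b\le2g$, and then put $b_j=b$. Visits depend only on which observations lie below the band. A visit is good in the sense of Section IV-B.

*Step 1: Some band has many good visits.* Fix $j$ and write $t=t_j$. Let $L$ be a large integer constant. Consider the window $[p-Lg^3\eta,\,p+Lg^3\eta]$, cut into cells by the grid $p+\eta\mathbb Z$. For large $g$ it lies in $[3p/4,5p/4]$. We claim that the following three statements hold together with probability at least $\gamma/2$.

1. The rank error of $Y_j$ is at most $\alpha$.
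2. $|Y_j-p|\le(L-3)g^3\eta$.
3. Every cell of the window holds $t\eta\pm t\eta/(8g)$ of the first $t$ observations.

The first has probability at least $\gamma$. If it holds and the second fails, then by (7) one of the two counts $R_t(p\pm(L-3)g^3\eta)$ differs from its mean by at least $(L-3)\sqrt{pn'}/4$. This has probability $O(L^{-2})$, which is at most $\gamma/4$ for large $L$. By Chebyshev's inequality, the third fails with probability at most $2Lg^3\cdot128g^2/\mu$, which is at most $\gamma/4$ for large $g$. This proves the claim.

Let $\mathcal U$ be the set of points of $p+(g-2)\eta\mathbb Z$ in the window, so that $|\mathcal U|\le Cg^2$. When the three statements hold, some $u\in\mathcal U$ has $Y_j\in I_b$ with $g+2\le b\le2g-1$. By the third statement,
$$(b-\tfrac54)\,t\eta\le R_t(Y_j)-R_t(u)\le(b+\tfrac14)\,t\eta.$$
Since $|R_t(Y_j)-pt|\le\alpha\le t\eta/4$, we get
$$(b-\tfrac32)\eta\le\xi_j-u\le(b+\tfrac12)\eta.$$
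So $j$ is a visit for this $u$, with $|b_j-b|\le1$, and it is good. Sum over the at least $g^4/2$ releases and average over $\mathcal U$. We obtain a deterministic $u$ for which
$$\mathbb E\,\#\{\text{good visits}\}\ge cg^2. \tag{8}$$
Fix this $u$. Its band lies in $[p/2,3p/2]$.

*Step 2: The visits are well spread.* The sequence $X_j$ is a random walk. Let $f$ be the mass function of its $\mathrm{Bin}(m',u)$ steps, and let $\mathcal F_j$ be its filtration. A visit at $j$ means that $X_j$ belongs to a deterministic set $J_j$ of at most $2g\mu=2\sqrt M$ consecutive integers. A visit to a particular cell confines $X_j$ to at most $2\mu$ of them. Define
$$\lambda_j=2\mu\max_{x\in J_j}f(x-X_{j-1}).$$
For every $g<b\le2g$, Fact 1 gives
$$\Pr[\xi_j\in I_b\mid\mathcal F_{j-1}]\le\lambda_j\le C/g\le1. \tag{9}$$

By unimodality,
$$\sum_{y\in\mathbb Z}\max_{x\in J_j}f(x-y)\le1+|J_j|\max f\le C.$$
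Indeed, $|J_j|$ translates of $J_j$ contain a given mode. On the other translates, the maxima are attained at distinct endpoints. Also, $\Pr[X_{j-1}=y]\le C/\sqrt{pn'}$ for every $y$, by Fact 1. Using (7), we conclude that
$$\mathbb E\lambda_j\le C\mu/\sqrt{pn'}=C/g^3. \tag{10}$$

Visits come in bursts, so we group the releases by accumulated intensity. Put
$$a_j=1+\Big\lfloor\sum_{K'/2<i<j}\lambda_i\Big\rfloor,\qquad A=a_{K'}\le g^4.$$
The variable $a_j$ is $\mathcal F_{j-1}$-measurable, and it increases in steps of $0$ or $1$. Within each group $\{j:a_j=a\}$, the $\lambda_j$ sum to at most $2$.

Let $v(a,b)$ count the visits with label $(a,b)$. By (9), given the history at any time, the expected number of later visits with this label is at most $2$. Hence $\mathbb Ev(a,b)\le2$. Expanding the square also gives $\mathbb Ev(a,b)^2\le5\,\mathbb Ev(a,b)$. Together with (9) and (10), these bounds yield
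$$\mathbb EA\le Cg,\qquad\mathbb E\nu^2\le5g\sum_j\mathbb E\lambda_j\le Cg^2,\qquad\mathbb E\,\#\{\text{visits with }a_j\le\sqrt g\}\le2g^{3/2}. \tag{11}$$

*Step 3: Choosing the secrets.* Let $r=\lceil9g^6/\epsilon^2\rceil$, so that $r\ge Aw^2/\epsilon^2$. The number of values that one block places in the band is binomial, with mean $3\mu/g^3\ge3g^7/\epsilon^2\ge2r$. Let $\mathcal E$ be the event that every block places at least $r$ values there. By Chebyshev's inequality it fails with probability at most $2/g^3$. Its complement therefore contributes at most $2g$ to (8).

On $\mathcal E$, let $S_a$ be the first $r$ positions with values in the band in the first block of group $a$. All of $S_a$ has arrived by time $t_j$ if $a\le a_j$, and none of it has arrived otherwise.

Condition on whether each observation is below, inside or above the band. This fixes $\mathcal E$, the visits, their labels and the sets $S_a$. Condition further on all non-secret values. The secret values are still independent and uniform on the band, so Proposition 2 applies on $\mathcal E$.

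Now average (2). By (8) and (11), its left side is at least
$$c\log^2g\cdot(cg^2-2g^{3/2}-2g)\ge cg^2\log^2g.$$
On the right side, $h(A)$ and $\ell$ are $O(\log g)$, and
$$\mathbb E\big[\nu\sqrt{Ag}\big]\le\sqrt{\mathbb E\nu^2\cdot g\,\mathbb EA}\le Cg^2.$$
Therefore
$$\log^2g\le C\big(\epsilon\alpha+\log g+\sqrt\delta\log^2g\big).$$
For large $g$ and small $\delta$, the last two terms are absorbed into the left side. ∎

*Proof of Theorem 1(a).* Suppose $\epsilon\le\epsilon_0$. Proposition 3 gives the first term of $\Lambda$. It also covers the second term when $K_2$ is bounded, and Proposition 4 covers that term otherwise.

Suppose $\epsilon>\epsilon_0$. Then $K_1\le K_2/\epsilon_0^2$, so $\Lambda=O(\log^2(2+K_2))$. Use Proposition 4 when $K_2$ is large, and $\alpha\ge1$ otherwise. ∎

## V. Matching Mechanisms and Utility Analysis

We say that an event is *likely* if it has probability at least $1-\beta/10$. Each analysis below fixes a release time $t$ and uses fewer than ten such events. In Sections V-A to V-C we put $s=\Lambda/\epsilon\ge2$.

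### A. A Pilot Estimate and a Selection Rule

We first estimate $R_t(p)$ by Fact 4, with the single column $[0,p)$. If $K\le\epsilon^2N$, the rows are the $K$ periods between releases. Otherwise the rows have length $\lceil1/(\epsilon^2p)\rceil$, and we replace the count in the unfinished row by its expectation. This adds variance at most $1/\epsilon^2$. In both cases the estimate $\hat P_t$ satisfies $\mathbb E(\hat P_t-R_t(p))^2=O(s^2)$.

Following (1), define the *pilot* $y_t^0$ to be $p+(pt-\hat P_t)/t$, clipped to $[0,1]$.

**Proposition 5.** It is likely that all of the following hold:
$$|\hat P_t-R_t(p)|=O(s),\qquad t|y_t^0-p|=O(\sqrt{pt}+s),\qquad|R_t(y^0_t)-pt|=O\big((pt)^{1/4}+s\big).$$

*Proof.* Let $d=C(\sqrt{pt}+s)/t$. Chebyshev's inequality gives the first bound and $|pt-\hat P_t|\le td$, which implies the second. Apply Fact 2 to $I=[p-d,p+d]\cap[0,1]$, with $x$ a large constant.

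If $d\le p$, no clipping occurs, and
$$R_t(y_t^0)-pt=R_t(p)-\hat P_t\pm O(\sqrt{td}+1).$$
This gives the third bound. If $d>p$, then $pt$ and $td$ are both $O(s)$. In that case $I$ starts at $0$ and holds $O(s)$ points, so $R_t(y_t^0)=O(s)$ as well. ∎

The next rule selects a threshold from noisy counts without paying for a union bound over all candidates.

**Proposition 6.** Let $y_1,y_2,\dots$ be finitely many fixed candidates, and suppose the data are fixed and satisfy
$$c\,i\,s-Cs\le|R_t(y_i)-pt|\le C\,i\,s.$$
Suppose each estimate $\hat R(y_i)$ equals $R_t(y_i)$, plus a term of size $O(s)$, plus a centered Gaussian of standard deviation $O(s)$. Then it is likely that the candidate minimizing $|\hat R(y_i)-pt|$ has rank error $O(s)$.

*Proof.* Summing Gaussian tails shows that it is likely that the $i$-th Gaussian is $O(s\sqrt i)$ for all $i$ simultaneously. The objective is then $O(s)$ at $y_1$, and at least $c\,i\,s-O(s\sqrt i)$ at $y_i$. So the minimizer has $i=O(1)$. ∎

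Let $C_0$ be a large constant. We prove Theorem 1(b) in two cases.

### B. Frequent Releases: $\epsilon^4N<C_0K^{10}$

Let $L$ be a large constant. Put $\omega=L\epsilon^2p$ and $\Gamma=\lceil2L\epsilon^4N\rceil$. In the present case, $\log(2\Gamma)=O(\log(2+K_2))$.

**Mechanism 1.**

1. Run the pilot counter.
2. Run a second tree on the window $W=[p-\omega,p+\omega]\cap[0,1]$. Its columns are cut by $p+(\omega/\Gamma)\mathbb Z$, and its rows have length $\lceil n/\Gamma\rceil$.
3. If $pt<\epsilon^{-4}$, release $y_t^0$.
4. Otherwise let $t^-$ be the end of the last completed row. For $y\in W$, let $y^-$ be $y$ rounded towards $p$ to a column edge. Let $\hat Q(y)$ be the second tree's estimate of $R_{t^-}(y^-)-R_{t^-}(p)$. Put
$$\hat R(y)=\hat P_t+t(y-p)+\hat Q(y)-t^-(y^--p).$$
Release the point of $W\cap(p+(s/t)\mathbb Z)$ that minimizes $|\hat R(y)-pt|$.

*Privacy.* The output is a function of the outputs of two $\epsilon^2/6$-zCDP trees.

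*Error bound.* Proposition 5 handles step 3, so let $pt\ge\epsilon^{-4}$. By Chebyshev's inequality,
$$\Pr[q_t\notin W]\le\frac{2(p+\omega)}{t\omega^2}\le\frac4L .$$
So $q_t\in W$ is likely. Order the candidates by their distance from $q_t$. Then $(i-1)s/2\le t|y_i-q_t|\le is$, and Fact 3 gives the first hypothesis of Proposition 6.

Write $e_t(y)=R_t(y)-R_t(p)-t(y-p)$. Apart from the second tree's noise, $\hat R(y)-R_t(y)$ equals
$$\big(\hat P_t-R_t(p)\big)+\big(e_{t^-}(y^-)-e_t(y^-)\big)+\big(e_t(y^-)-e_t(y)\big).$$
The first term is $O(s)$ by Proposition 5. The second is a centered count within $W$ in the unfinished row. The third is a centered count within one column. This row and each column have expected count at most $2\omega n/\Gamma\le1/\epsilon^2$.

Apply Fact 2 to the row and to the at most $2\Gamma$ columns, with $x=C\log(2\Gamma)$. It is likely that the last two terms are $O(\sqrt x/\epsilon+x)=O(s)$ for all $y\in W$. The second tree's noise has standard deviation $O(s)$, and it is independent of the data and of $\hat P_t$. Proposition 6 now gives rank error $O(s)$.

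### C. Infrequent Releases: $\epsilon^4N\ge C_0K^{10}$

Here the grid of Mechanism 1 would be too deep. We use a grid of size polynomial in $K$, just fine enough to separate the $K$ quantiles from one another. Let $L$ be a large integer constant, chosen before $C_0$. Put
$$\omega=\frac{L\sqrt{NK}}n,\qquad\eta=\frac{\omega}{L^2K^2}=\frac{\sqrt N}{LK^{3/2}\,n}.$$
For large $C_0$ we have $\omega\le p/2$, $n\eta\ge1$, and $s\le N^{1/4}\le\sqrt{pm}$.

**Mechanism 2.**

1. Run the pilot counter.
2. Run a second tree on $W=[p-\omega,p+\omega]$. Its columns are cut by $p+\eta\mathbb Z$, and its rows are the $K$ periods.
3. At a release time $t$, let $J_t=[z,z+3\eta)$ consist of the grid cell containing $y_t^0$ and its two neighbours. If $J_t\not\subseteq W$, or if $J_t$ meets an interval already used in step 4, release $p$.
4. Otherwise obtain an estimate $\hat R(z)$ of $R_t(z)$ from the two trees. Release $Y\in J_t$ with density proportional to $\exp(-\epsilon\varphi(y)/8)$, where
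$$\varphi(y)=\big|\hat R(z)+\#\{i\le t:z\le U_i<y\}-pt\big|.$$

*Privacy.* Fix the outputs of the two trees. The intervals used in step 4 are then fixed and disjoint. Changing one observation affects at most two of the scores $\varphi$, each by at most $1$. Each affected draw is an $(\epsilon/4,0)$-private exponential mechanism [20]. So all the draws together are $\epsilon^2/8$-zCDP. The total is $\epsilon^2/3+\epsilon^2/8<\epsilon^2/2$.

*Error bound.* By Proposition 5, it is likely that $|y_t^0-p|=O(\sqrt{p/m})=O(\omega/L)$. For large $L$ this gives $J_t\subseteq W$.

Consider an earlier release time $t'$. If $J_t$ and $J_{t'}$ lie in $W$ and meet, then both pilots are unclipped and differ by at most $3\eta$. Condition on the pilot counter's noise and on the first $t'$ observations. The unclipped pilot at time $t$ is then a constant minus $\mathrm{Bin}(t-t',p)/t$. By Fact 1 and a union bound over $t'$, a collision has probability
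$$O\big(Kn\eta/\sqrt{pm}\big)=O(1/L).$$
So it is likely that there is no collision.

By Proposition 5 and Fact 3, $t|q_t-y_t^0|=O(N^{1/4})$. On the other hand,
$$t\eta\ge\frac{\sqrt N}{LK^{5/2}}\ge\frac{C_0^{1/4}}L\,N^{1/4}.$$
For large $C_0$, the interval $J_t$ therefore contains every $y$ with $t|y-q_t|\le s$.

The point $z$ is independent of the second tree's noise, so it is likely that $|\hat R(z)-R_t(z)|=O(s)$. By Fact 3, there are then constants $C_1,C_2$ such that $\varphi(y)\le C_2s$ when $t|y-q_t|\le s$, and $\varphi(y)\ge t|y-q_t|/C_1-C_2s$ throughout $J_t$. Integrating the density gives
$$\Pr\big[t|Y-q_t|>xs\big]\le\frac{8C_1}{\epsilon s}\exp\!\Big(-\frac{\epsilon s}8\Big(\frac x{C_1}-2C_2\Big)\Big).$$
Since $\epsilon s\ge2$, this is at most $\beta/10$ for a large constant $x$. By Fact 3 the rank error is $O(s)$. This completes the proof of Theorem 1(b). ∎

### D. An Unknown Distribution

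To prove Theorem 2, we learn the candidates for Proposition 6 from earlier observations. We work with the original values and count the observations above a threshold. Put $s=C\log^2n/\epsilon$, with $C$ large depending on $k$ and $\beta$. Cut $[0,B]$ into $n^{k+1}$ equal columns. Each has probability at most $1/n$.

**Mechanism 3.**

1. Run a main tree with these columns and $n$ rows.
2. For each batch of positions $(2^{e-1},2^e]$, $e\ge1$, run a separate tree with these columns and one row.
3. For $2^e\le t<2^{e+1}$, use the following candidates: $0$, $B$, and for each $i\ge1$ the largest grid point whose noisy count in batch $e$ is at least $is$, when there is one.
4. Release the candidate whose noisy count at time $t$ in the main tree is closest to $pt$. At $t=1$, release $B$.

*Privacy.* Each observation enters the main tree and at most one batch tree.

*Error bound.* The batch used at time $t$ has more than $t/4$ observations. Since $s\ge C\log n$, Gaussian and Chernoff bounds, with a union bound over all grid intervals, show that the following are likely.

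- Every error in the batch tree is $O(\log^{3/2}n/\epsilon)$, and so at most $s/10$.
- Every column holds at most $s/10$ observations of the batch.
- Every grid interval that holds at most $2s$ observations of the batch holds $O(s)$ of the first $t$ observations.

The candidate for level $is$ then has true batch count in $[is-s/10,\,is+s/5]$. So consecutive candidates are separated by at most $2s$ observations of the batch. Except for the last pair, they are separated by at least $s/2$.

The batch is part of the first $t$ observations. Hence the candidates' true counts at time $t$ run from $0$ to $t$ in steps of size $O(s)$, and all steps but the last are at least $s/2$. Ordered by rank error, the candidates satisfy the hypothesis of Proposition 6. The main tree's noise is independent of them and has standard deviation $O(s)$. Theorem 2 follows. ∎

## VI. Consequence for Clipped Sums

We return to the statistic of [1], now with a moving threshold. Let $k_t=\lceil pt\rceil$, and let $\tau_t$ be the $k_t$-th largest of the first $t$ observations. Define
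$$\mathrm{Win}_t=\sum_{i\le t}\min\{\sigma(i),\tau_t\},\qquad\mathrm{Trim}_t=\mathrm{Win}_t-k_t\tau_t.$$
The Winsorized sum clips the $k_t$ largest observations, and the trimmed sum drops them. Error now means the absolute error of each release, at confidence $1-\beta$.

**Corollary 1.** Fix $p$, $\beta$, $B$, $\epsilon\le1/2$, and a distribution whose density is bounded above and below by positive constants on $[0,B]$. Let $K=n\to\infty$. Under $\epsilon^2/2$-zCDP, the trimmed sum can be released online with error $O(\log n)$. The optimal error for the Winsorized sum, online or offline, is $\Theta(\log^2n)$. The constants depend on the fixed quantities.

*Proof.* The function $y\mapsto\sum_{i\le t}\min\{\sigma(i),y\}-k_ty$ is concave and is maximized at $\tau_t$. Hence
$$\mathrm{Trim}_t=\max_{0\le y\le B}\Big(\sum_{i\le t}\min\{\sigma(i),y\}-k_ty\Big). \tag{12}$$
For each dyadic interval of positions, release the function $y\mapsto\sum_i\min\{\sigma(i),y\}$, summed over that interval, plus $\varsigma$ times an independent standard Brownian motion on $[0,B]$.

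Changing one observation changes this function by one that vanishes at $0$ and whose derivative has squared $L^2$ norm at most $B$. By the Cameron–Martin formula, each affected interval costs $B/(2\varsigma^2)$ in zCDP. So $\varsigma^2=O(B\log n/\epsilon^2)$ suffices. Each prefix is a union of $O(\log n)$ dyadic intervals, and its noise has expected supremum norm $O(B\log n/\epsilon)$. Substituting the noisy function into (12) proves the first claim.

Now suppose that $\mathrm{Win}_t$ is released with error $\alpha$. Subtract the private trimmed sum and divide by $k_t$. This estimates $\tau_t$ to within $O((\alpha+\log n)/t)$, under $\epsilon^2$-zCDP. By the upper bound on the density and Fact 3, the estimate has rank error $O(\alpha+\log n)$ with probability at least $(1-\beta)/2$. Theorem 1(a), with parameter $\sqrt2\,\epsilon$, gives $\alpha=\Omega(\log^2n)$.

Conversely, Theorem 2, Fact 3 and the lower bound on the density give an estimate of $k_t\tau_t$ with error $O(\log^2n)$. Add the private trimmed sum, splitting the privacy budget and the failure probability between the two. ∎

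The corollary applies, for example, to the uniform and truncated exponential distributions. Both are light-tailed in the sense of [1].

## VII. Related Work

The model and the use of a private quantile as a clipping threshold come from [1]. Wang et al. [18] choose the threshold by the exponential mechanism, again from an initial segment of the stream. Static private quantiles are studied in [17], [19], [21]. Alabi, Ben-Eliezer and Chaturvedi [16] release quantiles continually in small space, allowing a rank error that is a fraction of the stream length. We know of no earlier lower bound that separates running quantiles from counting on independent data, and no earlier appearance of the transition at $\epsilon^4pn\approx1$ in this problem.

For continual counting, Henzinger, Upadhyay and Upadhyay [8] showed that the root mean squared error is $\Theta(\log n)$ for fixed $\epsilon$ and small fixed $\delta$. Bairaktari, Dahl and Larsen [10] determined the order of the maximum error. Harrison and Leeman [9] determined the order of both errors across the range of $\delta$. In particular, the root mean squared error is $\Theta(\log^{3/2}n)$ under pure privacy. Andersson et al. [11] proved a counting lower bound on random inputs. Our bound concerns the error of a single release at constant confidence, and it exceeds the counting upper bounds for that measure. It therefore goes beyond what any lower bound on that counting error could give.

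For worst-case data, the link between range counting, discrepancy and privacy is due to Muthukrishnan and Nikolov [13]. Matoušek, Nikolov and Talwar [12] showed that two-dimensional prefix queries have factorization norm $\Theta(\log^2n)$. These are the closest precedents for the squared logarithm. Our contribution is that a one-dimensional random stream generates enough of this structure by itself, and that we identify the parameters for which it does so.

Several of our tools are borrowed. Comparing a score at a true observation with the score at a resampled one is the tracing method [14]. The Hilbert kernel is the classical witness for the logarithmic norm of triangular truncation [15]. Step 4 of Mechanism 2 is the exponential mechanism for quantiles [20], [21], restricted to a short interval. Gaussian process noise for releasing functions is due to Hall, Rinaldo and Wasserman [22].

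## VIII. Conclusion

We have determined, under concentrated privacy and at constant confidence, the rank error of refreshing a private threshold on a random stream with known distribution. One release costs $\Theta(1/\epsilon)$ ranks, and on a long stream $K\ge2$ releases cost $\Theta(\log^2K/\epsilon)$. If a clipping level is to follow the data, dropping the outliers is asymptotically cheaper than clipping them, in the setting of Corollary 1.

Two questions are not settled here. Our lower bound holds under pure privacy and for very small $\delta$, but we do not claim that it is tight there. For an unknown distribution, we have shown a matching upper bound only when $K$ and $\epsilon^4pn$ are polynomially large in $n$.

## References

[1] V. Perrier, H. J. Asghar and D. Kaafar, "Private continual release of real-valued data streams," NDSS, 2019. arXiv:1811.03197.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

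[3] C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum, "Differential privacy under continual observation," STOC, 2010.

[4] T.-H. H. Chan, E. Shi and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, 2011.

[5] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[6] R. R. Bahadur, "A note on quantiles in large samples," *Ann. Math. Statist.*, 1966.

[7] J. Kiefer, "On Bahadur's representation of sample quantiles," *Ann. Math. Statist.*, 1967.

[8] M. Henzinger, J. Upadhyay and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," SODA, 2023.

[9] C. Harrison and E. Leeman, "Tight lower bounds for differentially private continual counting," arXiv:2609.17650, 2026.

[10] K. Bairaktari, M. E. Dahl and K. G. Larsen, "The binary tree mechanism is optimal for differentially private continual counting," arXiv:2607.00876, 2026.

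[11] J. D. Andersson, R. Pagh, T. A. Steiner and S. Torkamani, "Count on your elders: Laplace vs Gaussian noise," arXiv:2408.07021, 2024.

[12] J. Matoušek, A. Nikolov and K. Talwar, "Factorization norms and hereditary discrepancy," *Int. Math. Res. Not.*, 2020.

[13] S. Muthukrishnan and A. Nikolov, "Optimal private halfspace counting via discrepancy," STOC, 2012.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[15] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, 1970.

[16] D. Alabi, O. Ben-Eliezer and A. Chaturvedi, "Bounded space differentially private quantiles," arXiv:2201.03380, 2022.

[17] J. Imola, F. Boninsegna, H. Keller, A. Aamand, A. Roy Chowdhury and R. Pagh, "Differentially private quantiles with smaller error," arXiv:2505.13662, 2025.

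[18] T. Wang et al., "Continuous release of data streams under both centralized and local differential privacy," CCS, 2021. arXiv:2005.11753.

[19] D. Durfee, "Unbounded differentially private quantile and maximum estimation," arXiv:2305.01177, 2023.

[20] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[21] A. Smith, "Privacy-preserving statistical estimation with optimal convergence rates," STOC, 2011.

[22] R. Hall, A. Rinaldo and L. Wasserman, "Differential privacy for functions and functional data," *J. Mach. Learn. Res.*, 2013.

[23] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.
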